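\documentclass[10pt,twocolumn]{article}

\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{assum}[prop]{Assumption}
\theoremstyle{definition}
\newtheorem{exmp}[prop]{Example}
\newtheorem{rem}[prop]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\N}{\mathbb{N}}

\title{A Short Proof of the Sample Bound for\\ Stochastic MPC with Offline Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a linear chance constraint $\PP\{ax\le 1\}\ge 1-\varepsilon$ in $d$ variables, Lorenzen, Dabbene, Tempo and Allg\"ower gave explicit numbers of independent samples such that, with confidence $1-\delta$, every point satisfying the sampled constraints satisfies the chance constraint. We prove their result by counting, in two ways, the subsets of the sample that can be violated by a single point. The argument needs no second sample, tail inequality or VC theory. It holds for every distribution of $a$ and all $\varepsilon,\delta\in(0,1)$, and shows that $\frac{4}{\varepsilon}(\ln\frac1\delta+d\ln\frac2\varepsilon)$ samples suffice, which is fewer than either of the original bounds requires.
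\end{abstract}

\section{Introduction}
Stochastic Model Predictive Control (SMPC) often replaces a chance constraint by finitely many randomly drawn constraints. If fresh samples are drawn at every time step, the scenario approach~\cite{CC06,CG08} certifies the optimizer of the resulting convex program. If the samples are drawn once and reused, the closed-loop state depends on them, and this certificate is no longer available.

Lorenzen, Dabbene, Tempo and Allg\"ower~\cite{LDTA} overcame this obstacle by certifying the entire sampled feasible set. Their central result~\cite[Proposition~7]{LDTA} states how many samples make this set an inner approximation of a linear chance constraint. It yields their closed-loop chance constraint guarantee and has served as a benchmark for later designs, e.g.~\cite{MMLAD}. The proof bounds a VC-dimension by Radon's theorem and then invokes learning-theoretic bounds of Alamo, Tempo and Camacho~\cite{ATC}.

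The result is an explicit form of the $\varepsilon$-net theorem~\cite{HW,BEHW} for half-spaces. The standard proof of that theorem uses the double sampling technique of Vapnik and Chervonenkis~\cite{VC}. Koml\'os, Pach and Woeginger~\cite{KPW} sharpened the constants by enlarging the second sample; see~\cite{BFGHR} for an application to random polytopes. For finite set systems, Csik\'os and Mustafa~\cite{CM} present a proof without symmetrization, which instead applies Chernoff's bound along a sequence of nested samples. Its constants are too large to recover the bounds in~\cite{LDTA}.

The contribution of this paper is a direct proof of~\cite[Proposition~7]{LDTA}, under the same hypotheses and with smaller constants. Suppose that the inner approximation by $N$ samples fails with probability $\beta$. We observe that each subset $I$ of the constraints is then, with probability at least $\beta\varepsilon^{|I|}$, exactly the set violated by some point. By the binomial theorem, the expected number of such subsets is at least $\beta(1+\varepsilon)^N$. Since $N$ hyperplanes cut $\R^d$ into only polynomially many pieces, $\beta$ must be exponentially small.

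Several ingredients have precedents. The recursion that counts the pieces is due to Schl\"afli, see~\cite{Cover}. Selecting a point from part of the data and testing it on the rest is the first step of double sampling. Summing over all choices of that part is familiar from sample compression~\cite{FW} and from scenario optimization~\cite{CC06,CG08}. More recently, Hanneke and Kontorovich~\cite{HK} converted a deterministic count of index sets into a moment bound for the error of support vector machines. What is added here is to sum over subsets of \emph{all} sizes within one sample and to compare every term with the same probability $\beta$. We have not found this step in the literature.

Section~\ref{sec:setup} describes the control problem and recalls the known bounds. Section~\ref{sec:main} contains the proof, followed by its consequence for the closed loop. Section~\ref{sec:concl} concludes, and a routine measurability check is given in the appendix.

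\paragraph*{Notation}
We write $\N_1^N=\{1,\dots,N\}$, $|I|$ for the cardinality of $I$, $[H]_j$ for row $j$ of a matrix $H$, and $\operatorname{co}$ for the convex hull. The joint law of $N$ independent and identically distributed (iid) samples from $\PP$ is $\PP^N$. A subscript $l|k$ marks an $l$-step prediction made at time $k$.

\section{Problem Setup and Known Results}\label{sec:setup}
As in~\cite{LDTA}, consider the system
\begin{equation}
  x_{k+1}=A(q_k)x_k+B(q_k)u_k, \label{eq:sys}
\end{equation}
where $x_k\in\R^n$ and $u_k\in\R^m$.

\begin{assum}[Uncertainty]\label{ass:unc}
The parameters $q_k$ are iid, and $(A(q_k),B(q_k))$ takes values in a known polytope $\operatorname{co}\{(A^r,B^r)\mid r\in\N_1^{N_c}\}$.
\end{assum}

Given levels $\varepsilon_j\in(0,1)$, $j\in\N_1^p$, the controller has to ensure, for all $k\ge0$ and $l\ge1$,
\begin{subequations}
\begin{align}
  \PP\{[H_x]_jx_{k+l}\le1\mid x_k\}&\ge1-\varepsilon_j, \label{eq:cc}\\
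  H_uu_k&\le1. \label{eq:hard}
\end{align}
\end{subequations}

\subsection{Sample Bounds from Learning Theory}
Each predicted state constraint is a linear inequality with random coefficients. It is therefore enough to study a random row vector $a\in\R^{1\times d}$ with an arbitrary distribution $\PP$; Assumption~\ref{ass:unc} is not needed until Section~\ref{sec:design}. For iid copies $a^{(1)},\dots,a^{(N)}$ of $a$, let
\begin{align*}
  \C^P&=\{x\in\R^d\mid \PP\{ax\le1\}\ge1-\varepsilon\},\\
  \C^S&=\{x\in\R^d\mid a^{(i)}x\le1,\ i\in\N_1^N\}.
\end{align*}
The statement of~\cite[Proposition~7]{LDTA} is that
\begin{equation}
  \PP^N\{\C^S\subseteq\C^P\}\ge1-\delta \label{eq:goal}
\end{equation}
for $\varepsilon,\delta\in(0,1)$ whenever
\begin{equation}
  N\ge\frac5\varepsilon\Big(\ln\frac4\delta+d\ln\frac{40}\varepsilon\Big), \label{eq:old1}
\end{equation}
and also whenever $\varepsilon<0.14$ and
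\begin{equation}
  N\ge\frac{4.1}\varepsilon\Big(\ln\frac{21.64}\delta+4.39\,d\log_2\frac{8\mathrm e}\varepsilon\Big). \label{eq:old2}
\end{equation}

Written out in full, the learning-theoretic route to such bounds has five steps:
(i) a binomial tail estimate transfers the failure event to a double sample,
(ii) a random permutation bounds the probability that all violations fall into its second half,
(iii) Radon's theorem bounds the VC-dimension,
(iv) the Sauer--Shelah lemma bounds the number of cases in a union bound, and
(v) the resulting inequality, in which $N$ appears both polynomially and exponentially, is solved for $N$.
Below, the binomial theorem takes the place of (i) and (ii), one short induction takes the place of (iii) and (iv), and (v) reduces to taking a logarithm.

\section{A Counting Argument for Offline Sampling}\label{sec:main}
Call $\{i\in\N_1^N\mid a^{(i)}x>1\}$ the \emph{violation set} of a point $x$, and let
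\[
  \beta=\PP^N\{\C^S\not\subseteq\C^P\}
\]
be the failure probability. We first illustrate the idea on the real line, then prove the general result and apply it to SMPC.

\begin{exmp}
Let $d=1$. As $x$ runs along the line, each constraint changes its status at most once. Hence at most $N+1$ of the $2^N$ index sets are violation sets.

Now hide the samples with indices in a given set $I$. With probability at least $\beta$, the visible constraints admit a point outside $\C^P$. When the hidden samples are revealed, this point violates all of them with probability at least $\varepsilon^{|I|}$, and in that case $I$ is a violation set. Summing over $I$ gives $\beta(1+\varepsilon)^N\le N+1$.
\end{exmp}

\subsection{The Sampling Subset Result}\label{sec:subset}
Only the count $N+1$ depends on the dimension. We state its classical generalization with a free parameter $t$, so that the final inequality can be solved for $N$ at once.

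\begin{lem}[Number of Violation Sets]\label{lem:count}
Let $f_1,\dots,f_N$ be affine functions on a real affine space of dimension $d$, and let $t\in(0,1]$. As $x$ ranges over this space, the set $\{i\mid f_i(x)>1\}$ takes at most $t^{-d}(1+t)^N$ different values.
\end{lem}
\begin{proof}
We use induction on $N$. If $N=0$ or $d=0$, there is only one value. Otherwise, group the points according to which of $f_1,\dots,f_{N-1}$ exceed $1$. The classes are convex, and there are at most $t^{-d}(1+t)^{N-1}$ of them.

The condition $f_N>1$ splits a class in two only if $f_N$ is nonconstant and, by convexity, the class meets the hyperplane $\{f_N=1\}$. By the induction hypothesis applied within this hyperplane, at most $t^{-(d-1)}(1+t)^{N-1}$ classes do so. The two bounds add up to $t^{-d}(1+t)^N$.
\end{proof}

\begin{prop}[Sample Bound]\label{prop:main}
For every distribution of $a$, every $N\ge1$, $\varepsilon\in(0,1)$ and $t\in(0,1]$,
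\begin{equation}
  \PP^N\{\C^S\not\subseteq\C^P\}\le t^{-d}\Big(\frac{1+t}{1+\varepsilon}\Big)^{N}. \label{eq:tail}
\end{equation}
For $\delta\in(0,1)$, the guarantee~\eqref{eq:goal} therefore holds whenever
\begin{equation}
  N\ge\hat N(d,\varepsilon,\delta)=\frac4\varepsilon\Big(\ln\frac1\delta+d\ln\frac2\varepsilon\Big), \label{eq:new}
\end{equation}
and in particular under either~\eqref{eq:old1} or~\eqref{eq:old2}.
\end{prop}
\begin{proof}
Fix $I\subseteq\N_1^N$. Let $F_I$ be the event that some $x\notin\C^P$ satisfies $a^{(i)}x\le1$ for all $i\notin I$. Dropping constraints enlarges the feasible set, so $\PP^N(F_I)\ge\beta$. On $F_I$, select such a point $x_I$ using only the samples with $i\notin I$. (The first suitable point in an enumeration of $\mathbb Q^d$ will do, see Appendix~\ref{app:meas}.)

Let $E_I$ be the event that $F_I$ occurs and $a^{(i)}x_I>1$ for all $i\in I$. Conditionally on the samples with $i\notin I$, these $|I|$ inequalities are independent, and each holds with probability greater than $\varepsilon$ because $x_I\notin\C^P$. Hence
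\[
  \PP^N(E_I)\ge\beta\varepsilon^{|I|}.
\]
On $E_I$, the violation set of $x_I$ is exactly $I$. By Lemma~\ref{lem:count}, at most $t^{-d}(1+t)^N$ of the events $E_I$ can therefore occur together. Taking expectations,
\begin{align*}
  \beta(1+\varepsilon)^N&=\sum_{I\subseteq\N_1^N}\beta\varepsilon^{|I|}\\
  &\le\sum_{I\subseteq\N_1^N}\PP^N(E_I)\le t^{-d}(1+t)^N,
\end{align*}
which is~\eqref{eq:tail}.

For $t=\varepsilon/2$ we have $\frac{1+t}{1+\varepsilon}=1-\frac{\varepsilon}{2(1+\varepsilon)}\le \mathrm e^{-\varepsilon/4}$. Thus $\beta\le(2/\varepsilon)^d\mathrm e^{-\varepsilon N/4}$, which is at most $\delta$ under~\eqref{eq:new}. Finally, the right-hand sides of~\eqref{eq:old1} and~\eqref{eq:old2} exceed that of~\eqref{eq:new} term by term.
\end{proof}

\begin{rem}
The choice $t=\theta\varepsilon$ with $\theta\in(0,1)$ shows in the same way that
\begin{equation}
  N\ge\frac{1+\varepsilon}{(1-\theta)\varepsilon}\Big(\ln\frac1\delta+d\ln\frac1{\theta\varepsilon}\Big) \label{eq:theta}
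\end{equation}
implies~\eqref{eq:goal}. For $d=10$, $\varepsilon=0.05$ and $\delta=10^{-6}$, the bound~\eqref{eq:old1} asks for $8205$ samples, \eqref{eq:new} for $4057$, and~\eqref{eq:theta} with $\theta=0.1$ for $1559$. For fixed $d,\delta$ and $\varepsilon\to0$, the choice $\theta=1/\ln(1/\varepsilon)$ gives $(1+o(1))\frac d\varepsilon\ln\frac1\varepsilon$, which is the leading term obtained in~\cite{KPW} by refined double sampling.
\end{rem}

\subsection{Application to the SMPC Design}\label{sec:design}
To show how Proposition~\ref{prop:main} enters the control problem, we recall the design of~\cite{LDTA}. The inputs are parameterized as $u_{l|k}=Kx_{l|k}+v_{l|k}$, with decision vector $\mathbf v_k=(v_{0|k},\dots,v_{T-1|k})$. Write $A_{cl}(q)=A(q)+B(q)K$ and $A_{cl}^r=A^r+B^rK$.

\paragraph*{Sampled Constraints}
The prediction $[H_x]_jx_{l|k}$ is a linear function of $(x_k,v_{0|k},\dots,v_{l-1|k})$ with random coefficients, so Proposition~\ref{prop:main} applies with $d=n+lm$. For $l=1$, the sampled constraints read
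\begin{equation}
  [H_x]_j\big(A_{cl}(q^{(i)})x_k+B(q^{(i)})v_{0|k}\big)\le1 \label{eq:first}
\end{equation}
for $i\in\N_1^{N_j}$. Here the $q^{(i)}$ are iid copies of $q_0$, drawn offline and independently of the parameters acting on the plant. Let $\D$ be the polyhedron of pairs $(x_k,\mathbf v_k)$ defined by~\eqref{eq:first} for all $j$, by $H_u(Kx_k+v_{0|k})\le1$, and by the sampled constraints on later predictions. The form of the latter plays no role below.

\paragraph*{First Step Constraint}
Let $\C^\infty\subseteq\R^n$ be a robust control invariant polytope for these constraints. This means that, for every $x_k\in\C^\infty$, the set
\begin{multline*}
  \V(x_k)=\big\{\mathbf v_k\mid (x_k,\mathbf v_k)\in\D,\\
  A_{cl}^rx_k+B^rv_{0|k}\in\C^\infty,\ r\in\N_1^{N_c}\big\}
\end{multline*}
is nonempty. Online, the controller minimizes a strictly convex quadratic cost over $\V(x_k)$ and applies $u_k=Kx_k+v^*_{0|k}$.

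\subsection{Properties of the Closed Loop}
The reasoning of~\cite[Propositions~9 and~10]{LDTA} now goes through with the smaller sample size.

\begin{prop}[Feasibility and Constraint Satisfaction]
Let Assumption~\ref{ass:unc} hold, let $\C^\infty$ be as above, and let $N_j\ge\hat N(n+m,\varepsilon_j,\delta)$ for $j\in\N_1^p$. For every $x_0\in\C^\infty$, the online problem is feasible and~\eqref{eq:hard} holds at all times. For each $j$, with confidence $1-\delta$ over the offline samples, \eqref{eq:cc} holds for all $x_0\in\C^\infty$, $k\ge0$ and $l\ge1$.
\end{prop}
\begin{proof}
If $\mathbf v_k\in\V(x_k)$, then $x_{k+1}$ is a convex combination of the points $A_{cl}^rx_k+B^rv_{0|k}$ and so lies in $\C^\infty$. Feasibility follows by induction, and~\eqref{eq:hard} is part of the definition of $\D$.

Fix $j$ and apply Proposition~\ref{prop:main} to the random row $a=[H_x]_j\,[A_{cl}(q)\ \ B(q)]$. With confidence $1-\delta$, every pair $(x_k,v_{0|k})$ satisfying~\eqref{eq:first} lies in the corresponding set $\C^P$. Fix offline samples with this property. Since $q_k$ is independent of the past,
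\[
  \PP\{[H_x]_jx_{k+1}\le1\mid x_0,\dots,x_k\}\ge1-\varepsilon_j
\]
for all $k$. Using this at time $k+l-1$ and taking the conditional expectation given $x_k$ yields~\eqref{eq:cc}.
\end{proof}

\begin{rem}
To cover all $p$ rows simultaneously with confidence $1-\delta$, replace $\delta$ by $\delta/p$ in the sample sizes. The stability criterion in~\cite[Proposition~13]{LDTA} has separate hypotheses and does not use the sample bound. It is not revisited here.
\end{rem}

\section{Conclusions and Future Work}\label{sec:concl}
The sample bound behind offline-sampling SMPC follows from comparing two numbers. The expected number of violation sets is at least $\beta(1+\varepsilon)^N$, while the actual number never exceeds $t^{-d}(1+t)^N$. This comparison recovers both bounds of~\cite{LDTA} for arbitrary distributions and lowers their constants.

We do not claim that the resulting sample sizes are optimal. The proof also relies on the independence of the offline samples. An extension to dependent data, such as parameters recorded along a single trajectory, is left for future work.

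\appendix
\section{Measurability}\label{app:meas}
We check that the events $F_I$ and the points $x_I$ in the proof of Proposition~\ref{prop:main} are measurable. By Fatou's lemma, $x\mapsto\PP\{ax>1\}$ is lower semicontinuous, so the complement of $\C^P$ is open. Suppose that $x\notin\C^P$ satisfies $a^{(i)}x\le1$ for all $i\notin I$. For $\lambda<1$ close to $1$, the point $\lambda x$ lies outside $\C^P$ and satisfies these inequalities strictly, and so does a nearby rational point. Consequently,
\[
  F_I=\bigcup_{z\in\mathbb Q^d\setminus\C^P}\ \bigcap_{i\notin I}\{a^{(i)}z\le1\}
\]
is measurable. This includes the failure event $F_\emptyset$. The first suitable $z$ in a fixed enumeration of $\mathbb Q^d$ is a measurable function of the samples with $i\notin I$, and serves as $x_I$.

\end{document}
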